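# A direct proof of the Sach–Tuan existence theorem for vector quasivariational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach and Tuan showed that a general quasivariational inclusion problem on convex subsets of locally convex Hausdorff spaces has a solution. They assume that one constraint map is compact, continuous and closed-valued, that the other is compact and acyclic, and that an auxiliary parametric problem with suitably semicontinuous data has nonempty acyclic solution sets, contained in those of the given one. We give a short proof of this theorem under the same assumptions. It uses no fixed point, coincidence or KKM theorem and no Künneth formula. Approximate solutions come from one explicit map into the boundary of a simplex. Beyond elementary topology, only basic properties of Čech cohomology are quoted.

**Keywords** Quasivariational inclusion problem · Set-valued map · Existence theorem · Acyclic set · Čech cohomology

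## 1 Introduction

Many existence questions in optimization and game theory can be written as equilibrium problems [4]. Allowing the constraints to depend on the unknown, and the data to be set-valued, leads to the following model of Sach and Tuan [16].

Problem $(P_\alpha)$: Find $(z_0,x_0)\in E\times K$ with $z_0\in B(z_0,x_0)$, $x_0\in A(z_0,x_0)$ and
$$\alpha\big(F(z_0,x_0,x_0,\eta),\,C(z_0,x_0,x_0,\eta)\big),\quad\forall\eta\in A(z_0,x_0).$$

Here $E$ and $K$ are nonempty convex sets in locally convex Hausdorff spaces, and $A,B,F,C$ are set-valued maps. The values of $F$ and $C$ are subsets of a topological vector space $Y$, the relation $\alpha$ is any subset of $2^Y\times2^Y$, and $\alpha(M,N)$ stands for $(M,N)\in\alpha$.

The main existence result for this model is [16, Theorem 3.1]. Its proof first shows, by two separate neighbourhood arguments, that an auxiliary map has closed graph. It then forms a product of two maps, which is acyclic by the Künneth formula, and applies Park's fixed point theorem [14, Theorem 7]. Park's theorem is itself the case in which $K$ is a point, so the main difficulty lies in this citation.

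Related work on variational relations [1,11,12] replaces the pair of maps by an abstract relation. This makes closedness arguments short, but existence is still drawn from a fixed point or KKM theorem. For acyclic maps, such theorems rest on the Vietoris–Begle theorem [2] together with a further argument. This may be the Lefschetz trace formula [8,10], an analogue of Sperner's lemma [13], or a retraction defined on the graph, as in Connelly [6]. An approximation or KKM argument then leads from finite dimensions to locally convex spaces (see [5,15,17]).

The purpose of this paper is to prove the theorem of Sach and Tuan, restated with all its assumptions as Theorem 3.1, without this chain of results. The closest earlier argument known to us is that of [6], and the idea of running the no-retraction proof on the graph of a set-valued map is found there. Our simplification is to apply this idea directly in the locally convex space, through formula (3.2). That formula takes the place of both the finite-dimensional fixed point theorem and the reduction to it. The two unknowns are projected away one at a time, so the homology of a product is never computed.

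The two propositions of Sect. 2 are classical, and we include their short proofs. No result of [16] is used.

## 2 Preliminaries

Let $X$ and $Y$ be topological spaces, and let $f:X\longrightarrow2^Y$ have graph $\operatorname{gr}f$. The map $f$ is upper semicontinuous (usc) if $\{x:f(x)\subset O\}$ is open for each open $O\subset Y$. It is lower semicontinuous (lsc) if $\{x:f(x)\cap O\ne\emptyset\}$ is open for each such $O$, and continuous if it has both properties. It is compact if all its values lie in one compact subset of $Y$. A nonempty space is acyclic if its reduced rational Čech homology is zero. An acyclic map is a usc map with nonempty compact acyclic values.

For $N\subset X\times Y$ put
$$[f,N]=\{x\in X:\{x\}\times f(x)\subset N\}.$$
The first two claims below are the semicontinuity statements of Berge's maximum theorem [3] for characteristic functions.

**Proposition 2.1**

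1. *If $f$ is lsc and $N$ is closed, then $[f,N]$ is closed.*
2. *If $f$ is usc and compact-valued and $N$ is open, then $[f,N]$ is open.*
3. *If $f$ is usc and compact-valued and $Y$ is Hausdorff, then $\operatorname{gr}f$ is closed.*

*Proof* 1. Let $y\in f(x)$ and $(x,y)\notin N$. Take an open box $U\times O$ containing $(x,y)$ and missing $N$. Then $\{x'\in U:f(x')\cap O\ne\emptyset\}$ is a neighbourhood of $x$ missing $[f,N]$.

2. Let $x\in[f,N]$. As $f(x)$ is compact, there is an open box with $\{x\}\times f(x)\subset U\times O\subset N$. Then $\{x'\in U:f(x')\subset O\}$ is a neighbourhood of $x$ inside $[f,N]$.

3. Apply the second claim to the map $(x,y)\mapsto f(x)$ and the open set $\{(x,y,y'):y\ne y'\}$. □

We write $H^k$ for rational Čech cohomology of compact Hausdorff spaces and pairs, with $H^k=0$ for $k<0$. We use the following textbook properties (see [9, Chaps. I, IX, X] and [18, Chap. 6]). In (H2) and (H3), the pairs consist of closed subsets of one compact Hausdorff space.

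(H1) $H^*$ is a homotopy invariant functor, has the exact sequence of a pair, and agrees with simplicial cohomology on compact polyhedra.

(H2) (Mayer–Vietoris) There is an exact sequence, whose second arrow is given by restriction,
$$H^{k-1}(M_1\cap M_2,N_1\cap N_2)\to H^k(M_1\cup M_2,N_1\cup N_2)\to H^k(M_1,N_1)\oplus H^k(M_2,N_2).$$

(H3) (Continuity) If the pairs $(M_j,N_j)$ are directed downward by inclusion, restriction gives $\varinjlim H^k(M_j,N_j)\cong H^k(\bigcap M_j,\bigcap N_j)$.

The rational Čech homology of a compact Hausdorff space is the dual vector space of its cohomology. Indeed, this holds for the nerves of finite covers, and duality turns direct limits into inverse limits. Hence such a space is acyclic exactly when it has the cohomology of a point.

The next statement is the Vietoris–Begle theorem [2]. The proof is the standard local-to-global induction; for mapping cylinders in this context, compare [7].

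**Proposition 2.2** *Let $p:\Gamma\longrightarrow\Lambda$ be a continuous surjection of compact Hausdorff spaces with acyclic fibres. Then $p^*:H^*(\Lambda)\longrightarrow H^*(\Gamma)$ is an isomorphism.*

*Proof* The mapping cylinder of $p$ is a compact Hausdorff space containing $\Gamma$, and its projection $q$ onto $\Lambda$ is a homotopy equivalence extending $p$. For closed $M\subset\Lambda$ put $h^k(M)=H^k(q^{-1}M,p^{-1}M)$. By (H1) it suffices to show that all these groups vanish. They vanish when $M$ is a point, since $q^{-1}M$ is then the cone over the acyclic space $p^{-1}M$.

We use induction on $k$, starting from $h^{-1}=0$. Suppose that $h^{k-1}$ vanishes on all closed sets, and let $c\in h^k(M)$. By (H3), each point of $M$ has a closed neighbourhood in $M$ on which $c$ restricts to zero. By (H2) and the induction hypothesis, if $c$ is zero on two closed sets, it is zero on their union. Finitely many of the neighbourhoods cover $M$, so $c=0$. □

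## 3 Main result

Let $Z$ and $X$ be locally convex Hausdorff spaces, let $E\subset Z$ and $K\subset X$ be nonempty and convex, and let $Y$ be a topological vector space. Put $\Omega=E\times K$ and $W=\Omega\times K\times K$. We are given maps with nonempty values
$$A:\Omega\longrightarrow2^K,\qquad B:\Omega\longrightarrow2^E,\qquad F,C,G,D:W\longrightarrow2^Y,$$
and arbitrary relations $\alpha,\beta$ on $2^Y$.

Following [16], we call $(G,D)$ a *$\beta$-pair* if there is a map $Q:W\longrightarrow2^Y$ for which one of the following holds:

(a) $G$ is usc and compact-valued, $\operatorname{gr}Q$ is open, and $\beta(G(w),D(w))\Longleftrightarrow G(w)\not\subset Q(w)$ for all $w\in W$.

(b) $G$ is lsc, $\operatorname{gr}Q$ is closed, and $\beta(G(w),D(w))\Longleftrightarrow G(w)\subset Q(w)$ for all $w\in W$.

For $u\in\Omega$ put
$$\begin{aligned}
T_\alpha(u)&=\{x\in A(u):\alpha(F(u,x,\eta),C(u,x,\eta)),\ \forall\eta\in A(u)\},\\
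S_\beta(u)&=\{x\in A(u):\beta(G(u,x,\eta),D(u,x,\eta)),\ \forall\eta\in A(u)\}.
\end{aligned}$$

We prepare the theorem with a closedness lemma and an approximation lemma.

**Lemma 3.1** *If $A$ is continuous and compact-valued and $(G,D)$ is a $\beta$-pair, then $S_\beta$ has closed graph.*

*Proof* The set $R=\{w\in W:\beta(G(w),D(w))\}$ equals $W\setminus[G,\operatorname{gr}Q]$ in case (a) and $[G,\operatorname{gr}Q]$ in case (b). So it is closed by Proposition 2.1. The map $A'(u,x)=A(u)$ is lsc on $\Omega\times K$, and hence
$$\operatorname{gr}S_\beta=\operatorname{gr}A\cap[A',R]$$
is closed by the same proposition. □

**Lemma 3.2** *Let $B:\Omega\longrightarrow2^E$ and $S:\Omega\longrightarrow2^K$ be compact maps with closed graphs and nonempty acyclic values, and put $V(u)=B(u)\times S(u)$. For each continuous seminorm $\rho$ on $Z\times X$ there exist $u\in\Omega$ and $v\in V(u)$ with $\rho(u-v)\le1$.*

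*Proof* Let $L\subset\Omega$ be a compact set containing all values of $V$. Choose $a_0,\dots,a_n\in L$ such that each $v\in L$ satisfies $\rho(a_i-v)<1$ for some $i$. Repeating points if necessary, we take $n\ge2$. Let $\Delta\subset\mathbb R^{n+1}$ be the standard simplex. Its boundary $\partial\Delta$ consists of its points with a zero coordinate. For $t\in\Delta$ put $a(t)=\sum_it_ia_i$, which lies in $\Omega$ by convexity.

For $M=\Delta$ and $M=\partial\Delta$, the set
$$\Gamma_M=\{(t,v)\in M\times L:v\in V(a(t))\}$$
is closed in $M\times L$, hence compact. Writing $v=(z,x)$, factor the projection $p_M:\Gamma_M\longrightarrow M$ as
$$(t,z,x)\longmapsto(t,z)\longmapsto t,$$
through the compact set $\{(t,z):t\in M,\ z\in B(a(t))\}$. Both maps are onto, and their fibres are copies of $S(a(t))$ and $B(a(t))$ respectively. By Proposition 2.2,
$$p_M^*:H^*(M)\longrightarrow H^*(\Gamma_M)\quad\text{is an isomorphism.}\tag{3.1}$$

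Suppose that the lemma is false. For $(t,v)\in\Gamma_\Delta$ define
$$g_i(t,v)=t_i\max\{\rho(a_i-v)-1,\,0\},\qquad r=\frac{(g_0,\dots,g_n)}{g_0+\dots+g_n}.\tag{3.2}$$
The denominator is positive, because
$$\sum_ig_i(t,v)\ \ge\ \sum_it_i\,\rho(a_i-v)-1\ \ge\ \rho(a(t)-v)-1\ >\ 0.$$
By the choice of the points $a_i$, at each $(t,v)$ some $g_i$ vanishes. Thus $r$ is a continuous map from $\Gamma_\Delta$ to $\partial\Delta$.

Moreover, $t_i=0$ implies $g_i(t,v)=0$. So for $(t,v)\in\Gamma_{\partial\Delta}$ the segment from $t$ to $r(t,v)$ stays in $\partial\Delta$, and $p_{\partial\Delta}$ is homotopic to the restriction of $r$. Consequently $p_{\partial\Delta}^*$ factors as
$$\mathbb Q\cong H^{n-1}(\partial\Delta)\xrightarrow{\ r^*\ }H^{n-1}(\Gamma_\Delta)\longrightarrow H^{n-1}(\Gamma_{\partial\Delta}).$$
By (3.1), this composite is injective, while its middle group is isomorphic to $H^{n-1}(\Delta)=0$. This is a contradiction. □

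We can now prove [16, Theorem 3.1].

**Theorem 3.1** *Suppose that $A$ is compact, continuous and closed-valued, that $B$ is compact and acyclic, and that $(G,D)$ is a $\beta$-pair. Suppose also that, for every $u\in E\times K$,*

*(i) $S_\beta(u)\subset T_\alpha(u)$;*

*(ii) $S_\beta(u)$ is nonempty and acyclic.*

*Then Problem $(P_\alpha)$ has a solution.*

*Proof* The values of $A$ are closed subsets of a compact set, so $S_\beta$ has closed graph by Lemma 3.1. It is a compact map because $S_\beta(u)\subset A(u)$. The graph of $B$ is closed by Proposition 2.1. Lemma 3.2 therefore gives, for each continuous seminorm $\rho$, points
$$u_\rho\in\Omega,\qquad v_\rho\in B(u_\rho)\times S_\beta(u_\rho),\qquad\rho(u_\rho-v_\rho)\le1.$$

Direct the continuous seminorms by the pointwise order. Given such a seminorm $\sigma$ and $\varepsilon>0$, we have $\sigma(u_\rho-v_\rho)\le\varepsilon$ whenever $\rho\ge\sigma/\varepsilon$. By local convexity, $u_\rho-v_\rho\to0$.

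The points $v_\rho$ lie in a compact subset of $\Omega$. Along a subnet, $v_\rho$ and $u_\rho$ thus converge to the same point $u_0=(z_0,x_0)\in\Omega$. Since both graphs are closed, $z_0\in B(u_0)$ and $x_0\in S_\beta(u_0)\subset T_\alpha(u_0)$. This says that $(z_0,x_0)$ solves $(P_\alpha)$. □

*Remark 3.1* The $\beta$-pair assumption serves only to make the set $R$ of Lemma 3.1 closed, and it can be replaced by that condition. This is the viewpoint of variational relations [12]. The linear structure of $Y$ is not used.

## 4 Some special cases

We keep the setting of Sect. 3. As in [16], let $\alpha_1,\alpha_2,\alpha_3,\alpha_4$ be the relations $M\not\subset N$, $M\subset N$, $M\cap N\neq\emptyset$ and $M\cap N=\emptyset$, respectively. The first corollary corresponds to [16, Theorem 3.2 and Proposition 3.1].

**Corollary 4.1** *Let $A$ and $B$ satisfy the assumptions of Theorem 3.1, and let $T_\alpha(u)$ be nonempty and acyclic for every $u\in\Omega$. Then $(P_\alpha)$ has a solution in each of the following cases:*

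1. *$F$ is usc and compact-valued, and either $\alpha=\alpha_1$ and $\operatorname{gr}C$ is open, or $\alpha=\alpha_3$ and $\operatorname{gr}C$ is closed.*
2. *$F$ is lsc, and either $\alpha=\alpha_2$ and $\operatorname{gr}C$ is closed, or $\alpha=\alpha_4$ and $\operatorname{gr}C$ is open.*

*Proof* Use Theorem 3.1 with $\beta=\alpha$ and $(G,D)=(F,C)$. Take $Q=C$ for $\alpha_1,\alpha_2$, and $Q(w)=Y\setminus C(w)$ for $\alpha_3,\alpha_4$. □

**Corollary 4.2** (Park [14, Theorem 7]) *Let $E$ be a nonempty convex subset of a locally convex Hausdorff space. Every compact acyclic map $f:E\longrightarrow2^E$ has a fixed point.*

*Proof* Apply Corollary 4.1 with $K=X=Y=\{0\}$, $\alpha=\alpha_2$, $B(z,0)=f(z)$, and $A,F,C$ identically equal to $\{0\}$. □

*Remark 4.1* If Park's theorem and the Künneth formula are granted, as in [16], then Proposition 2.1 and Lemma 3.1 already give Theorem 3.1. Indeed, $B\times S_\beta$ is compact with closed graph, hence usc, and its values are acyclic. This shortens the argument of [16], but by Corollary 4.2 it assumes a special case of the theorem that carries its topological difficulty. Proposition 2.2, Lemma 3.2 and the final passage to the limit replace both quoted results, together with their proofs.

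*Remark 4.2* The most economical complete proof that we can assemble from earlier work needs, besides closedness, the Vietoris–Begle theorem and a passage to the limit, three further steps:

1. the Künneth formula, or a reduction to composites of acyclic maps [10,15];
2. a Schauder projection onto a polytope, built from a partition of unity;
3. a fixed point or coincidence theorem on that polytope, proved by one of the methods of [6,10,13].

In Lemma 3.2 the first step shrinks to the factorization of $p_M$, and the other two are replaced by (3.2). The factorization uses the familiar device of composing maps with acyclic fibres [10], and the weights in (3.2) are a variant of the distance functions used in proofs of the KKM lemma. We claim no novelty for these tools, only for the shorter proof of Theorem 3.1 obtained by combining them.
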